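# Hallucination-Constrained Learning of Fixed-Depth, Norm-Bounded Transformers in Polynomial Time from Few Counterexamples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximizing likelihood under a cap on the hallucination rate is tractable for expressive exponential families, because their truncated log-loss is convex. Language models lack this convexity. We solve the problem for softmax transformers of any width with analytic activations, depth $D$ and norm bound $\kappa$. The model emits $H$ tokens in an unknown environment, and the set of invalid outputs is arbitrary.

Our learner is improper and may abstain. It is given an oracle for random invalid outputs and the hallucination rate of a base model, which is at least the target $\alpha$. It reaches rate $\alpha$ with log-loss within $\varepsilon$ of any transformer in the class that meets this target. It uses $\kappa^{O(D)}\widetilde O(H^2/\varepsilon^2)$ examples and counterexamples, however small $\alpha$ is. Its running time is $(2H/\varepsilon)^{\kappa^{O(D)}}$ times a polynomial in the input size. Under exponential hardness of continuous LWE, an exponent of $\kappa^{\Omega(D)}$ is necessary. The method also learns these transformers, improperly, from truncated samples. The main tool is that each of them is exactly the mean of a short random formula of bounded variance.

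## 1 INTRODUCTION

A model that fits valid text well can still produce invalid text. Hanneke et al. (2018) modelled the remedy as distribution learning with feedback. The learner sees data and consults a verifier about an unknown set $S$ of invalid outputs. It must compete with

$$\inf_f\ \mathcal L(p_f)\quad\text{s.t.}\quad p_f(S)\le\alpha, \tag{1}$$

where for us $\mathcal L$ is the log-loss on the data. Their general algorithms either enumerate the model class or call an optimization oracle.

The paper *Reducing Hallucinations in Generative Models through Truncated Statistics*, cited below as [RH], treats exponential families. It adds an "I don't know" output and uses the convexity of $\mathcal L(p_\theta)+\log p_\theta(S)$. Its authors present this as a step toward language models.

Two obstacles remain. A language model is normalized separately in each context, which destroys this convexity even when only the last layer is trained. Hidden layers then make $\mathcal L$ itself non-convex.

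**Central question.** *Can a learner compete with (1) over transformers, using little data, little feedback and polynomial time?*

### 1.1 OUR RESULTS

The learner must be allowed to abstain. Section E proves this by adapting a needle-in-a-haystack example of Hanneke et al.

**Claim 1** (Abstention is necessary). *Even for a linear softmax model of norm one and $\alpha=1/4$, a learner whose output never abstains needs $2^{\Omega(\sqrt{H/\log H})}$ examples and oracle calls to meet the constraint in (1).*

We consider the following class, defined formally in Section 2.2.

**Definition 2** (Norm-bounded transformers, informal). *The class $\mathcal T(\kappa,D)$ contains the depth-$D$ networks built from softmax attention, linear maps, products and analytic activations. The inputs are embeddings of Euclidean norm at most one. First-layer rows have $\ell_2$ norm at most $\kappa$, later rows have $\ell_1$ norm at most $\kappa$, and all units are bounded by $\kappa$. The width is unrestricted and every layer is trained.*

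**Theorem 3** (Informal version of Theorem 13). *Suppose the hallucination rate of the base model is known and at least $\alpha$, and an oracle supplies random invalid outputs. An improper, abstaining learner reaches rate at most $\alpha$ and loss within $\varepsilon$ of (1) over $\mathcal T(\kappa,D)$. It uses*

$$\kappa^{O(D)}\,\widetilde O(H^2/\varepsilon^2)$$

*examples and oracle calls. Its time is $(2H/\varepsilon)^{\kappa^{O(D)}}$ times a polynomial in the input size.*

The data distribution is arbitrary. So is the process that supplies prompts, user replies and tool outputs. No optimization oracle is used.

The time is polynomial for fixed $\kappa$ and $D$. For fixed $D$ and $\kappa=\mathrm{polylog}(H)$, attention scores are large enough to single out one position. The time is then quasi-polynomial, and the feedback is still $\widetilde O(H^2/\varepsilon^2)$.

Two further results complete the picture.

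- **The exponent is $\kappa^{\Theta(D)}$.** Assuming exponential hardness of continuous LWE, no learner has exponent below $\kappa^{D/4}$ once $D$ exceeds a constant (Theorem 18).
- **Truncated statistics extends to transformers.** Suppose the outputs of a model in $\mathcal T(\kappa,D)$ pass through an arbitrary filter that we can query. We learn the filtered law in KL divergence with the same sample bound. The queries and time grow by the inverse of the survival probability, up to logarithms (Theorem 14).

### 1.2 OUR TECHNIQUES

**Short unbiased formulas.** Errors add up over $H$ tokens, so each log-probability is needed to accuracy $\varepsilon/H$. Sparsifying a network to this accuracy leaves $\mathrm{poly}(H/\varepsilon)$ units, which is too many to enumerate. We instead construct a noisy random formula whose *mean* is exact. Its length has an exponential tail, so formulas of length $\kappa^{O(D)}\log(2H/\varepsilon)$ suffice. They serve as the sufficient statistics of our model. The time depends on their number, and the sample size only on its logarithm.

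**Softmax at polynomial cost.** A softmax denominator ranges over $e^{\pm\mathrm{poly}(\kappa)}$. Expanding its reciprocal directly would make the formulas exponentially long in $\kappa$. We first estimate its logarithm crudely. This estimate is biased, but it is unbiased for its own mean. Subtracting that mean from the scores leaves the attention unchanged and puts the denominator in $[3/4,3/2]$.

**Algorithmic Overview.** We run multiplicative weights over all short formulas. Data raise log-probabilities and counterexamples lower them. As in [RH], a multiplier in $[0,1]$ balances the two, because abstention trades loss for log-rate one for one. We measure tiny rates by mixing the current model with the base model and asking which of them produced a counterexample.

### 1.3 RELATED WORK

**Generative Models and Validity.** The closest work is [RH]. We take from it the truncated oracle, the use of abstention, the convexity of the log-mass and the range of the multiplier. Our theorem does not contain its result, since we need bounded logits. Rittler & Chaudhuri (2024) reduce validity queries under realizability assumptions. Kalavasis et al. (2026) study the computational cost of learning to sample a language. Goel, Pei & Wang (2026) study imitation with a stop action under a shift in dynamics.

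**Improper Learning of Networks.** Kernel methods learn norm-bounded feed-forward networks (Shalev-Shwartz et al., 2011; Zhang et al., 2016; Goel et al., 2017), and our norm convention is that of Zhang et al. The sample bounds of these methods, like their running times, are at least exponential in the norm for sigmoid-like and ReLU-like activations. Edelman et al. (2022) bound the sample complexity of norm-bounded transformers without an efficient algorithm. Rohatgi et al. (2025) study computation for misspecified autoregressive linear models, with no validity constraint.

**Unbiased Estimation.** Sampling the terms of an $\ell_1$ combination is Maurey's method. Exponential tails for simulating analytic functions go back to Nacu & Peres (2005). Cesa-Bianchi et al. (2011) use power series of random degree in online learning, and Dughmi et al. (2017) give a Bernoulli factory for softmax sampling. We also use the Poisson estimator (see Beskos et al., 2006). Our setting adds the requirement that one short formula serve all inputs at once.

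**Truncated Statistics.** Efficient estimators are known for Gaussians (Daskalakis et al., 2018), exponential families (Lee et al., 2023) and smooth low-dimensional densities (Daskalakis et al., 2021). All three fit one globally normalized exponential family.

## 2 PRELIMINARIES

Let $\Sigma$ be a finite vocabulary. A *history* is a sequence $u=(o_1,y_1,\dots,o_t,y_t)$ with $1\le t\le H$ and $y_i\in\Sigma$. Each input $o_i$, possibly empty, is drawn by an unknown environment from a law that may depend on the past. Histories are encoded in $\ell$ bits.

Write $u\preceq x$ if $u$ is a prefix of $x$, and $u[y]$ for $u$ with its last token replaced by $y$. Put $C(x)=\{u[y]:u\preceq x,\ y\in\Sigma\}$.

A *generator* $q$ gives the probability $q(u)$ of the last token of $u$ after the rest, with $\sum_yq(u[y])\le1$. With the remaining probability it abstains and stops. For a data distribution $p$ on histories, set

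$$q[x]=\prod_{u\preceq x}q(u),\qquad \mathcal L(q)=-\mathbb E_{x\sim p}\log q[x].$$

A run of $q$ reaches $x$ with probability $\mathrm{env}(x)\,q[x]$, where $\mathrm{env}(x)$ does not depend on $q$.

Throughout, $\kappa\ge2$, $D\ge1$ and $0<\varepsilon\le1$. Time counts operations on real numbers. The notation $\widetilde O$ hides powers of $\log(2H\ell/\varepsilon)$. We use the sub-exponential norm $\|X\|_{\psi_1}=\inf\{B:\mathbb Ee^{|X|/B}\le2\}$.

**Fact 4** (Random sums). *Let $X_i\ge0$ be i.i.d. with $\|X_i\|_{\psi_1}\le B$. Let $N$ be an independent nonnegative integer with $\|N\|_{\psi_1}\le B'$, where $B'\ge1$. Then $\|\sum_{i\le N}X_i\|_{\psi_1}\le BB'$.*

Indeed, Jensen's inequality gives $\mathbb E\exp(\sum_{i\le N}X_i/(BB'))\le\mathbb E\,2^{N/B'}\le2$.

### 2.1 TRUNCATED STATISTICS

The set $S$ consists of the histories at which a run first becomes invalid. It may be any set in which no member is a proper prefix of another. In particular, abstaining later does not undo an error. The hallucination rate and the truncated law are

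$$q(S)=\sum_{x\in S}\mathrm{env}(x)\,q[x],\qquad q^S(x)=\frac{\mathbf 1_S(x)\,\mathrm{env}(x)\,q[x]}{q(S)}.$$

A *$\beta$-truncated oracle* takes a generator, or a mixture of two generators, $q$. If $q(S)\ge\beta$, it returns a fresh sample of $q^S$. Otherwise its answer is arbitrary. An ordinary verifier implements it by rejection sampling, with at most $1/\beta$ runs per sample in expectation.

### 2.2 NORM-BOUNDED TRANSFORMERS

The learner can evaluate the following at unit cost per entry.

- An embedding $\varphi(u)\in\mathbb R^d$ with $\|\varphi(u)\|_2\le1$.
- A base generator $p_0>0$ that never abstains.
- At most $\kappa$ *masks*. A mask $P$ assigns to each $u$ a distribution $P(u,\cdot)$ on the prefixes of $u$. Examples are the causal, sliding-window and previous-token masks.

Both $\varphi$ and $p_0$ may come from an arbitrary pretrained network.

There is also a known list of at most $\kappa$ *activations*. Each is a real function on an interval $I\subseteq[-\kappa,\kappa]$. It must extend holomorphically to the open $1/\kappa$-neighborhood of $I$, with modulus at most $\kappa^2$. Its coefficients in (5) below count as part of its description. This admits tanh, GELU, SiLU and the function $(1+t)^{-1/2}$ used for RMS normalization. It excludes ReLU.

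**Definition 5.** *The signals of depth $0$ are the constant $1$ and the functions $\langle w,\varphi(u)\rangle$ with $\|w\|_2=1$. From signals of depth at most $j$ one forms the following signals of depth $j+1$:*

1. *$\sum_ic_ih_i$, with any finite number of terms and $\sum_i|c_i|\le\kappa$;*
2. *a product $hh'$;*
3. *$\sigma(h)$, for an activation $\sigma$ whose interval contains the values of $h$;*
4. *attention, with a mask $P$, signals $a_i,b_i,h$ and $\sum_i|c_i|\le\kappa$:*

$$u\mapsto\frac{\sum_{u'}P(u,u')e^{s(u,u')}h(u')}{\sum_{u'}P(u,u')e^{s(u,u')}},\qquad s(u,u')=\sum_ic_i\,a_i(u)\,b_i(u').$$

*Every signal must take values in $[-\kappa,\kappa]$. The class $\mathcal T(\kappa,D)$ consists of the signals of depth at most $D$.*

A signal $f$ supplies the logits of the generator

$$p_f(u)=\frac{p_0(u)e^{f(u)}}{Z_f(u)},\qquad Z_f(u)=\sum_yp_0(u[y])e^{f(u[y])}.$$

## 3 GENERATION WITHOUT HALLUCINATIONS: A LINEAR PREDICTION PROBLEM

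Fix a benchmark $f\in\mathcal T(\kappa,D)$ and let $r=\log(p_f/p_0)$, so that $|r|\le2\kappa$. Any real function $c$ on histories defines a generator

$$q_c(u)=\frac{p_0(u)e^{c(u)}}{\max\{1,Z_c(u)\}},$$

and $q_r=p_f$. We show that both the loss and the rate of $q_c$ are controlled by linear functions of $c-r$.

For a history $x$, define finitely supported signed measures

$$\gamma^-_x=\sum_{u\preceq x}\delta_u,\qquad \gamma^+_{x,c}=\sum_{u\preceq x}\Big(-\delta_u+\mathbf 1\{Z_c(u)>1\}\sum_yq_c(u[y])\,\delta_{u[y]}\Big).$$

Their $\ell_1$ norms are at most $H$ and $2H$.

**Lemma 6** (Linear bounds). *For every $c$, and every $S$ with $p_0(S)>0$,*

$$\mathbb E_{x\sim p}\langle\gamma^+_{x,c},c-r\rangle\ge\mathcal L(q_c)-\mathcal L(p_f), \tag{2}$$

$$\mathbb E_{x\sim q_c^S}\langle\gamma^-_x,c-r\rangle\ge\log\frac{q_c(S)}{p_f(S)}. \tag{3}$$

*Proof.* The map $c\mapsto-\log q_c[x]$ is convex, with subgradient $\gamma^+_{x,c}$. This gives (2).

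Since $q_c\le p_0e^c$, we have $\langle\gamma^-_x,c-r\rangle\ge\log(q_c[x]/p_f[x])$. Under $q_c^S$, the mean of $p_f[x]/q_c[x]$ is $p_f(S)/q_c(S)$. Jensen's inequality gives (3). ∎

**Observation 7** (Geometric averaging). *For positive generators $q_1,\dots,q_T$, Hölder's inequality shows that $\bar q=\prod_tq_t^{1/T}$ is a generator with*

$$\mathcal L(\bar q)=\frac1T\sum_t\mathcal L(q_t),\qquad \log\bar q(S)\le\frac1T\sum_t\log q_t(S). \tag{4}$$

## 4 SHORT UNBIASED FORMULAS FOR TRANSFORMERS

In this section functions are defined on pairs $(u,u')$. A function of one history is read at the first coordinate. A mask acts by $(PF)(u)=\sum_{u'}P(u,u')F(u,u')$. We add one more mask, $P_0(u,u[y])=p_0(u[y])$, for the output softmax.

A *formula* is a rooted ordered tree, and its size is its number of vertices. A leaf is $0$, $1$ or a *Gaussian leaf*. Given vectors $g=(g_1,g_2,\dots)$, the $i$-th Gaussian leaf from the left has value $\sqrt{\pi/2}\,\langle g_i,\varphi(u)\rangle$. An internal vertex applies one of these operations:

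- negation, multiplication by $\kappa$, a product of two arguments, or a mean of any number;
- exchange of the two coordinates, or a mask;
- one of the operations (6), (7) and (8) below.

Operations (6) and (7) take any number of arguments, including none. There are $O(\kappa)$ labels, and none depends on the benchmark. Hence there are $\kappa^{O(n)}$ formulas of size at most $n$. The set $C(u)$ is closed under all masks, so each such formula can be evaluated at $u$ in time $\mathrm{poly}(n,d,H,|\Sigma|)$.

**Definition 8** (Sketch and cost). *A sketch is a random pair $(F,g)$ in which the $g_i$ are i.i.d. $\mathcal N(0,I_d)$ and $F$ is a formula. The formula may depend on $g$, but its number of Gaussian leaves must be independent of $g$. A function $h$ has cost $B$ if some sketch satisfies*

$$\mathbb EF=h\ \text{ and }\ \mathrm{Var}\,F\le1\ \text{ at every pair},\qquad \|\mathrm{size}(F)\|_{\psi_1}\le B.$$

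Independent sketches can be joined under a new root, and their number and types may be chosen at random beforehand. To do so, concatenate the Gaussian vectors they use and append fresh ones. Given those choices and the leaf counts, the new sequence is i.i.d. Gaussian. So the result is again a sketch.

In particular, averaging $m$ copies divides the variance by $m$ and multiplies the bound on the size by $O(m)$. It is therefore enough below to achieve variance $\kappa^{O(1)}$. Put $K=2\kappa^3$.

### 4.1 LINEAR MAPS, PRODUCTS AND ACTIVATIONS

**Lemma 9.** *Applied to functions of cost $B$ that are bounded by $K$, rules 1–3 of Definition 5 give functions of cost $\kappa^{O(1)}B$.*

*Proof.* For a linear combination, choose $i$ with probability $|c_i|/\kappa$ and return $\kappa\,\mathrm{sign}(c_i)$ times a sketch of $h_i$. With the remaining probability return $0$. For a product, multiply independent sketches. Both estimates are unbiased and have second moment $\kappa^{O(1)}$.

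For an activation, translate its interval to $[-w,w]$, where $w\le\kappa$. Put $\tau=1/(2\kappa)$ and $Y=\kappa^2/\tau$. Apply Cauchy's formula on the rectangle with corners $\pm(w+\tau)\pm i\tau$. Split its boundary into three parts, each with a center and a radius:

| Part | Center $z_j$ | Radius $R_j$ |
|---|---|---|
| vertical sides | $0$ | $w+\tau$ |
| top | $-iY$ | $Y+\tau$ |
| bottom | $iY$ | $Y+\tau$ |

Every $z$ in part $j$ satisfies $|z-z_j|\ge R_j\ge\tau$. Since $\sqrt{Y^2+w^2}\le Y+\tau/2$, there is $\delta=\kappa^{-O(1)}$ such that $|t-z_j|\le(1-2\delta)R_j$ for all $t\in[-w,w]$ and all $j$. Expanding $1/(z-t)$ about $z_j$ on part $j$ gives

$$\sigma(t)=\sum_{j=1}^3\sum_{k\ge0}a_{jk}\Big(\frac{t-z_j}{R_j}\Big)^k,\qquad|a_{jk}|\le A=\kappa^{O(1)}. \tag{5}$$

Let $X_1,X_2,\dots$ be independent sketches of $h$, averaged to have standard deviation at most $\delta\tau$. Then $\|(X_i-z_j)/R_j\|_{L^2}\le1-\delta$. Draw $N$ with $\mathbb P[N=k]=\delta(1-\delta)^k$ and return

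$$\frac1{\delta(1-\delta)^N}\ \mathrm{Re}\sum_{j=1}^3a_{jN}\prod_{i\le N}\frac{X_i-z_j}{R_j}. \tag{6}$$

The second moment is at most $9A^2\delta^{-1}\sum_k(1-\delta)^k=9A^2/\delta^2$. By (5), the mean is $\sigma(h)$. Since $\|N\|_{\psi_1}=O(1/\delta)$, Fact 4 bounds the size. ∎

The functions $1/t$ and $\log t$ on $[3/4,3/2]$ meet the conditions on an activation. We allow (6) for them too.

### 4.2 ATTENTION

**Lemma 10.** *Let $s(u,u')$ and $h(u')$ have cost $B$, with $|s|\le\kappa^3$ and $|h|\le\kappa$. Let $P$ be a mask and $Z=Pe^s$. Then $\log Z$ and $P(e^sh)/Z$ have cost $\kappa^{O(1)}B$.*

*Proof.* **Exponentials with small relative variance.** Let $|s'|\le K$, and let $X_i$ be independent unbiased sketches of $s'$ with variance at most one. Draw $N$ from the Poisson law with mean $\mu=10^4K^3$, and set

$$E_{s'}=\prod_{i\le N}(1+X_i/\mu). \tag{7}$$

The Poisson generating function gives

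$$\mathbb EE_{s'}=e^{s'},\qquad \mathbb EE_{s'}^2=e^{2s'}\exp(\mathbb EX_1^2/\mu).$$

Hence $\mathrm{Var}\,E_{s'}\le e^{2s'}/(2500K)$. By Fact 4, the bound on the size grows by a factor $O(\mu)$.

**A crude normalizer.** By Minkowski's inequality, $PE_s$ has mean $Z$ and variance at most $Z^2/(2500K)$. By Chebyshev's inequality, it lies in $[0.9Z,1.1Z]$ except with probability $1/(25K)$. Define

$$G=\log\mathrm{clip}_{[e^{-\kappa^3},\,e^{\kappa^3}]}(PE_s),\qquad m(u)=\mathbb EG(u). \tag{8}$$

The error $|G-\log Z|$ is at most $0.11$ on that event and at most $K$ always. Thus $|m-\log Z|\le1/4$ everywhere. The deterministic function $m$ has cost $\kappa^{O(1)}B$, since $G$ is a bounded unbiased sketch of it.

**Recentering.** The score $s'=s-m$ is bounded by $K$. By Lemma 9 it has cost $\kappa^{O(1)}B$. Moreover,

$$R:=Pe^{s'}=Ze^{-m}\in[3/4,3/2].$$

Let $X$ be an independent sketch of $h(u')$. Then $PE_{s'}$ and $P(E_{s'}X)$ are unbiased for $R$ and $P(e^{s'}h)$. By Minkowski's inequality, their $L^2$ norms are at most $2R$ and $2R(\kappa+1)$. So both functions have cost $\kappa^{O(1)}B$. Finally, apply Lemma 9 to

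$$\log Z=m+\log R,\qquad P(e^sh)/Z=P(e^{s'}h)\cdot R^{-1}.\qquad∎$$

**Theorem 11** (Transformers are means of short formulas). *Every $f\in\mathcal T(\kappa,D)$ has cost $\kappa^{O(D)}$, and so does $r=\log(p_f/p_0)$.*

*Proof.* For a unit vector $w$, the variable $\mathrm{sign}\langle w,g_1\rangle\cdot\sqrt{\pi/2}\,\langle g_1,\varphi\rangle$ has mean $\langle w,\varphi\rangle$ and variance at most $\pi/2$. So signals of depth $0$ have cost $O(1)$.

An attention score is a linear combination of products and is bounded by $\kappa^3$. By Lemmas 9 and 10, each level of depth therefore multiplies the cost by $\kappa^{O(1)}$. Lastly, $r=f-\log Z_f$, and Lemma 10 applies to $Z_f$ with the mask $P_0$ and the score $f(u')$. ∎

### 4.3 A FINITE LIST OF SUFFICIENT STATISTICS

Set $\eta=\varepsilon/(100H)$, $b^2=5\kappa^2$ and $\Lambda=4b^2/\eta$.

**Corollary 12.** *Without knowing $f$, one can sample efficiently computable functions $\psi_1,\dots,\psi_J$ with values in $[-\Lambda,\Lambda]$, where $J\le\ell\,(2H/\varepsilon)^{\kappa^{O(D)}}$, that have the following property. For each $f\in\mathcal T(\kappa,D)$, with probability at least $0.999$, some probability vector $\rho^*$ satisfies*

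$$\Big|\sum_i\rho_i^*\psi_i(u)-r(u)\Big|\le\eta,\qquad\sum_i\rho_i^*\psi_i(u)^2\le b^2\qquad\text{for all }u. \tag{9}$$

*Proof.* Let $(F,g)$ be a sketch of $r$ of cost $B=\kappa^{O(D)}$. Then $\mathbb EF(u)^2\le4\kappa^2+1\le b^2-1$.

Put $n=\lceil2B\log(8b/\eta)\rceil$. Let $\bar F=F$ if $\mathrm{size}(F)\le n$, and $\bar F=0$ otherwise. By Cauchy–Schwarz, this changes the mean by at most $b\sqrt{2e^{-n/B}}\le\eta/4$. Clipping to $[-\Lambda,\Lambda]$ changes it by at most a further $b^2/\Lambda=\eta/4$.

Draw $M$ independent blocks $g^{(1)},\dots,g^{(M)}$ of $n$ Gaussian vectors. For every block $j$ and every formula $F'$ of size at most $n$, set

$$\psi_{j,F'}(u)=\mathrm{clip}_{[-\Lambda,\Lambda]}F'(u,u;g^{(j)}),\qquad \rho^*_{j,F'}=\frac1M\,\mathbb P\big[\bar F=F'\mid g_{1:n}=g^{(j)}\big].$$

For fixed $u$, the two sums in (9) are averages of $M$ i.i.d. variables, bounded by $\Lambda$ and $\Lambda^2$. The first has mean within $\eta/2$ of $r(u)$. The second has mean at most $b^2-1$. Hoeffding's inequality and a union bound over $2^\ell$ histories give (9) with $M=O(\ell\Lambda^4)$. The list has $M\kappa^{O(n)}$ members. ∎

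## 5 LEARNING TRANSFORMERS WITHOUT HALLUCINATIONS

**Theorem 13** (Main theorem). *Suppose $p_0(S)\ge\alpha>0$. The learner is given a number $\alpha_0\in[p_0(S),e^{\varepsilon/10}p_0(S)]$, samples from $p$, and an $(\alpha/10)$-truncated oracle. For every $f\in\mathcal T(\kappa,D)$ with $p_f(S)\le\alpha$, with probability at least $0.99$, Algorithm 1 returns a generator $\hat q$ with*

$$\hat q(S)\le\alpha,\qquad\mathcal L(\hat q)\le\mathcal L(p_f)+\varepsilon.$$

*It uses $\kappa^{O(D)}\widetilde O(H^2/\varepsilon^2)$ samples and oracle calls. Training and evaluating $\hat q$ take time $\mathrm{poly}(d,\ell,|\Sigma|)\,(2H/\varepsilon)^{\kappa^{O(D)}}$. Evaluating $\hat q$ needs no access to $S$.*

**Roadmap of the proof.** Put $\alpha'=\alpha\,p_0(S)/\alpha_0\in[e^{-\varepsilon/10}\alpha,\alpha]$ and $v(q)=\log(q(S)/\alpha')$. The algorithm minimizes $\mathcal L(q)+\max\{v(q),0\}$ and then removes any excess rate by abstaining. Section A turns Corollary 12 into an online predictor. Section B gives a procedure LOCATE that measures $v$. Section C combines them with Lemma 6.

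---

**Algorithm 1** Reducing the hallucination rate to $\alpha$

1. Sample the functions of Corollary 12 and set $\lambda_1=0$. The parameters $T$ and $\Gamma$ are fixed in Section C.
2. For $t=1,\dots,T$:
   - Get $c_t$ from the predictor, set $q_t=q_{c_t}$, and draw $x_t\sim p$.
   - Run LOCATE on $q_t$. If it reports LOW, set $\gamma_t=\gamma^+_{x_t,c_t}$ and $\hat v_t=0$.
   - Otherwise draw $x_t'\sim q_t^S$ and an estimate $\hat v_t$ of $v(q_t)$. Set $\gamma_t=\gamma^+_{x_t,c_t}+\lambda_t\gamma^-_{x_t'}$.
   - Send $\gamma_t$ to the predictor and set $\lambda_{t+1}=\mathrm{clip}_{[0,1]}\big(\lambda_t+\hat v_t/(\Gamma\sqrt T)\big)$.
3. Let $\bar q=\prod_tq_t^{1/T}$. If LOCATE reports LOW on $\bar q$, return $\bar q$.
4. Otherwise find $\bar v\in[v(\bar q),v(\bar q)+\varepsilon/2]$. Return $\bar q$ with its first-token probabilities multiplied by $e^{-\max\{\bar v,0\}}$.

---

**Remark.** The loss bound limits abstention when the benchmark fits the data well. Suppose the data are complete runs in the same environment. By Jensen's inequality, $\hat q$ completes its run with probability at least $\exp(-\mathrm{KL}(p\|p_f)-\varepsilon)$.

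### 5.1 LEARNING FROM TRUNCATED SAMPLES

**Theorem 14.** *Let $V$ be any set of complete histories. Let $p=p_f^V$, where $f\in\mathcal T(\kappa,D)$ and $p_f(V)\ge a$ for a known $a>0$. Suppose the learner can run generators in the environment and query membership in $V$. From $T=\kappa^{O(D)}\widetilde O(H^2/\varepsilon^2)$ samples and $O(a^{-1}T\log T)$ runs and queries, it finds with probability at least $0.99$ a generator $\bar q$ with*

$$\mathrm{KL}(p\,\|\,\bar q^V)\le\varepsilon,\qquad\bar q(V)\ge a/5.$$

*The time is $a^{-1}\,\mathrm{poly}(d,\ell,|\Sigma|)\,(2H/\varepsilon)^{\kappa^{O(D)}}$.*

The second inequality makes rejection sampling from $\bar q^V$ efficient. The proof is in Section C.2.

## A CONVERGENCE OF THE PREDICTOR

**Lemma 15.** *Assume (9), and let $T\ge T_0:=100H\Lambda\varepsilon^{-1}\log J$. An online algorithm chooses functions $c_t$ with values in $[-2\kappa,2\kappa]$ such that, for every sequence with $\|\gamma_t\|_1\le3H$,*

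$$\sum_{t\le T}\langle\gamma_t,c_t-r\rangle\le\varepsilon T/10.$$

*Proof.* We use the Prod update of Cesa-Bianchi, Mansour & Stoltz (2007). Start with weight $1$ on each $\psi_i$, and let $\rho_t$ be the normalized weights. Put $e_t=\sum_i\rho_{t,i}\psi_i$ and $c_t=\mathrm{clip}_{[-2\kappa,2\kappa]}(e_t)$.

Form $\tilde\gamma_t$ by deleting the entries of $\gamma_t$ at which $|e_t(u)|>2\kappa$ and $\gamma_t(u)e_t(u)<0$. At a deleted entry, $\gamma_t(u)(c_t(u)-r(u))\le0$ because $|r|\le2\kappa$. At every other entry, $\gamma_t(u)c_t(u)\le\gamma_t(u)e_t(u)$. Thus

$$\langle\gamma_t,c_t-r\rangle\le\langle\tilde\gamma_t,e_t-r\rangle.$$

Let $l_{t,i}=\langle\tilde\gamma_t,\psi_i\rangle$ and $\theta=1/(6H\Lambda)$, so that $|\theta l_{t,i}|\le1/2$. Multiply weight $i$ by $1-\theta l_{t,i}$. For $|z|\le1/2$ we have $-z-z^2\le\log(1-z)\le-z$. The final total weight $W$ therefore satisfies

$$\sum_i\rho^*_i\sum_t(-\theta l_{t,i}-\theta^2l_{t,i}^2)\le\log W\le\log J-\theta\sum_t\langle\tilde\gamma_t,e_t\rangle.$$

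By (9) and Minkowski's inequality, $\sum_i\rho^*_il_{t,i}^2\le9H^2b^2$. By (9) again, $\sum_i\rho_i^*l_{t,i}\le\langle\tilde\gamma_t,r\rangle+3H\eta$. Hence

$$\sum_t\langle\tilde\gamma_t,e_t-r\rangle\le6H\Lambda\log J+(9\theta H^2b^2+3H\eta)T\le0.06\,\varepsilon T+0.04\,\varepsilon T.\qquad∎$$

## B MEASURING THE HALLUCINATION RATE

Every $q_t$, and hence $\bar q$, satisfies $q[x]\le e^{4\kappa H}p_f[x]$. Under the assumptions of Theorem 13, it follows that $v(q)\le5\kappa H$.

**Lemma 16.** *For such a $q$, the procedure LOCATE makes $O(\log(\kappa H)\log(\kappa H/\delta))$ oracle calls. With probability at least $1-\delta$, it either reports LOW and $v(q)\le0$, or returns $z$ with $v(q)-z\in[-1/2,3/2]$. Given such a $z$, one can obtain:*

1. *a sample of $q^S$, from a geometric number of calls with mean at most $3$;*
2. *an estimate $\hat v$ of $v(q)$ with bias at most $\varepsilon/100$ and $|\hat v|=O(\kappa H+\log(2/\varepsilon))$, from $O(\log(2/\varepsilon))$ calls;*
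3. *a number that lies in $[v(q),v(q)+\varepsilon/2]$ with probability at least $0.999$, from $O(\varepsilon^{-2})$ calls.*

*Proof.* For $z\ge-1$ put $\omega=e^z\alpha/\alpha_0$, and mix $q$ and $p_0$ in proportion $1:\omega$. The rate of this mixture is at least

$$\frac{\omega\,p_0(S)}{1+\omega}\ge\frac12\min\{e^z\alpha',p_0(S)\}\ge\frac\alpha{10},$$

so the oracle answers correctly. Label its answer $x$ with $1$ with probability $q[x]/(q[x]+\omega p_0[x])$, and with $0$ otherwise. The factor $\mathrm{env}(x)$ cancels, so this is the posterior probability that $q$ produced $x$. Consequently the probability $\zeta$ of label $1$ satisfies

$$\log\frac\zeta{1-\zeta}=v(q)-z,$$

and, given label $1$, the history $x$ has law $q^S$.

Take a majority vote of $O(\log(\kappa H/\delta))$ labels. With high probability, a majority of ones implies $v(q)>z-1/2$, and a majority of zeros implies $v(q)<z+1/2$. Report LOW if zeros win at $z=-1$. Otherwise bisect the integers from $-1$ to $\lceil5\kappa H\rceil$, treating the upper end as a win for zeros. This finds a $z$ such that ones win at $z$ and zeros win at $z+1$, as required.

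Now $\zeta\in[0.37,0.82]$, which gives item 1. Item 3 follows by estimating $\zeta$. For item 2, use

$$\log\frac\zeta{1-\zeta}=\sum_{k\ge1}\frac{\zeta^k-(1-\zeta)^k}k.$$

Keep $m=O(\log(2/\varepsilon))$ terms and draw $m$ labels. Estimate $\zeta^k$ by the indicator that the first $k$ labels are all $1$, and $(1-\zeta)^k$ by the indicator that they are all $0$. Then add $z$. ∎

## C COMPLETE PROOFS

### C.1 THE PROOF OF THEOREM 13

Let $\Gamma=O(\kappa H+\log(2/\varepsilon))$ bound both $12\kappa H$ and every $|\hat v_t|$. Take $T=\lceil\max\{T_0,C\Gamma^2/\varepsilon^2\}\rceil$ for a large constant $C$, and run LOCATE with $\delta=1/(1000(T+1))$.

We analyze the process in which each wrong answer of LOCATE is replaced by a correct one. It agrees with the algorithm with probability at least $0.999$. Write $\mathrm{avg}$ for the average over $t\le T$.

Put $\Delta_t=\mathcal L(q_t)-\mathcal L(p_f)$. Let $v_t=0$ in LOW rounds and $v_t=v(q_t)$ in the others. In both cases $v(q_t)\le v_t$.

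Condition on the past and on the answer of LOCATE in round $t$. Since $p_f(S)\le e^{\varepsilon/10}\alpha'$, Lemma 6 gives

$$\mathbb E\langle\gamma_t,c_t-r\rangle\ge\Delta_t+\lambda_tv_t-\varepsilon/10.$$

Lemma 16 gives $|\mathbb E\hat v_t-v_t|\le\varepsilon/100$.

The sequences $\langle\gamma_t,c_t-r\rangle$, $\hat v_t$ and $\lambda_t\hat v_t$ are bounded by $\Gamma$. By Azuma's inequality, with probability at least $0.999$, all three averages are within $\varepsilon/100$ of the averages of their conditional means. On this event and (9), Lemma 15 yields

$$\mathrm{avg}(\Delta_t+\lambda_tv_t)\le0.21\,\varepsilon. \tag{10}$$

The multiplier follows projected online gradient ascent. For any $\lambda\in[0,1]$, telescoping $(\lambda_t-\lambda)^2$ gives $\sum_t(\lambda-\lambda_t)\hat v_t\le\Gamma\sqrt T$. Take $\lambda=0$ and $\lambda=1$, and account for the biases and deviations above. Then

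$$\max\{\mathrm{avg}\,v_t,0\}\le\mathrm{avg}(\lambda_tv_t)+0.05\,\varepsilon. \tag{11}$$

Together, (4), (10) and (11) give

$$\mathcal L(\bar q)+\max\{v(\bar q),0\}\le\mathcal L(p_f)+\varepsilon/3.$$

If step 3 returns, then $\bar q(S)\le\alpha'\le\alpha$ and we are done. Step 4 multiplies the rate by $e^{-\max\{\bar v,0\}}$, which makes it at most $\alpha'$. It adds $\max\{\bar v,0\}\le\max\{v(\bar q),0\}+\varepsilon/2$ to the loss. Both guarantees follow.

Corollary 12 gives $T=\kappa^{O(D)}\widetilde O(H^2/\varepsilon^2)$. Each round uses one data point. With probability at least $0.999$, every round makes $\mathrm{polylog}(T)$ oracle calls. All remaining work consists of evaluating and reweighting the $J$ formulas on sets $C(x)$, which gives the time bound. The failure probabilities sum to less than $0.01$. ∎

### C.2 THE PROOF OF THEOREM 14

For every positive generator $q$,

$$\mathrm{KL}(p\|q^V)=\mathcal L(q)-\mathcal L(p_f)+\log\frac{q(V)}{p_f(V)}. \tag{12}$$

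Use the same predictor and the same $T$. In round $t$, test $q_t$ with $O(a^{-1}\log T)$ runs, so that passing implies $q_t(V)\ge a/4$ and failing implies $q_t(V)\le a$. By Chernoff bounds, all tests are correct with probability at least $0.999$.

If the test passes, draw a fresh $x'_t\sim q_t^V$ by rejection and send $\gamma^+_{x_t,c_t}+\gamma^-_{x_t'}$. Otherwise send $\gamma^+_{x_t,c_t}$. Lemma 6, Lemma 15 and Azuma's inequality give

$$\mathrm{avg}\Big(\Delta_t+\mathbf 1\{\text{pass}\}\log\frac{q_t(V)}{p_f(V)}\Big)\le\varepsilon/5. \tag{13}$$

In a failing round the omitted logarithm is at most $0$. So (13) remains true without the indicator, and (4) and (12) give $\mathrm{KL}(p\|\bar q^V)\le\varepsilon/5$.

Inequality (13) also gives $\mathrm{avg}\,\Delta_t\le\varepsilon/5+\log(4p_f(V)/a)$. Since (12) is nonnegative for $\bar q$, we get $\bar q(V)\ge e^{-1/5}a/4\ge a/5$. ∎

## D HARDNESS OF IMPROVING THE EXPONENT

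Bruna et al. (2021) introduced continuous LWE and gave a quantum reduction to it from worst-case lattice problems. We assume that it is exponentially hard.

**Assumption 17.** *There are constants $C_0\ge6$ and $c_0>0$ such that no algorithm running in time $2^{c_0n}$ distinguishes the following two sources of samples $(x,z)$ with advantage $1/2$ for all large $n$. In both, $x\sim\mathcal N(0,I_n)$.*

- *Null: $z$ is uniform modulo $2\pi$ and independent of $x$.*
- *Planted: $z=C_0\sqrt n\,\langle w,x\rangle+\mathcal N(0,1)$ modulo $2\pi$, for one hidden, uniformly random unit vector $w$.*

**Theorem 18.** *Under Assumption 17 there is $D_0$ such that the following holds for all $\kappa\ge2$ and $D\ge D_0$, with tanh among the activations. Suppose a learner with oracle access to $\varphi$ meets the loss and rate guarantees of Theorem 13 for $H=1$, $|\Sigma|=2$ and $\alpha=1/16$. If its training and evaluation take time $\mathrm{poly}(d,\ell)\,\varepsilon^{-A}$, then $A\ge\kappa^{D/4}$.*

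*Proof.* Let $k=\lfloor D/2\rfloor-1$, with $D_0$ large enough that $k\ge2$ and $\kappa^k\ge20C_0$. Define $h_0(t)=t$ and $h_{j+1}=\tanh(\kappa h_j)$. We let $n\to\infty$ with $\kappa$ and $D$ fixed.

**Step 1: $h_k$ correlates with a high frequency.** Put $\tau_0(y)=y$ and $\tau_{j+1}=\tan(\kappa\tau_j)$, so that $h_j(iy)=i\tau_j(y)$. Let $y_0$ be the least positive solution of $\kappa\tau_{k-1}(y)=\pi/2$. Since $\tan t\ge t$, we have $y_0\le(\pi/2)\kappa^{-k}$.

For $0<|b|<\pi/2$,

$$|\mathrm{Im}\tanh(a+ib)|=\frac{|\sin2b|}{\cosh2a+\cos2b}\le\tan|b|,$$

with equality only at $a=0$. By induction, the only singularities of $h_k$ in the strip $|\mathrm{Im}\,t|\le y_0$ are $\pm iy_0$. They are simple poles, because $\tau_{k-1}'(y_0)>0$.

Also $h_1\to\pm1$ uniformly as $\mathrm{Re}\,t\to\pm\infty$. By compactness, for some $y_1\in(y_0,1)$, the function $h_k$ has no other singularity in $|\mathrm{Im}\,t|\le y_1$. It is bounded in that strip outside any neighborhood of the two poles.

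For $g\sim\mathcal N(0,1)$,

$$\mathbb E\big[h_k(g/\sqrt{8n})\,e^{iC_0\sqrt ng}\big]=\sqrt{4n/\pi}\int_{\mathbb R}h_k(t)\,e^{-4nt^2+i\sqrt8C_0nt}\,dt.$$

Move the contour to $\mathrm{Im}\,t=y_1$. The function $4y^2-\sqrt8C_0y$ decreases on $[0,1]$, so the residue at $iy_0$ dominates. For large $n$ the expectation therefore has modulus at least $e^{-5C_0n\kappa^{-k}}$. It is purely imaginary, because $h_k$ is odd.

Let $\tilde x=x$ if $\|x\|_2\le2\sqrt n$, and $\tilde x=0$ otherwise. The second case has probability at most $e^{-n/2}$. The noise in $z$ multiplies the correlation by $e^{-1/2}$. So, for a suitable sign, $h=\pm h_k(\langle w,\tilde x\rangle/\sqrt{8n})$ satisfies in the planted case

$$\mathbb Eh=0,\qquad\mathbb E[h\sin z]\ge\rho:=e^{-6C_0n\kappa^{-k}}.$$

**Step 2: the instance.** Let $\Sigma=\{0,1\}$, let $p_0$ be uniform, and let the prompt $o$ be uniform in $\{0,1\}^{n^2}$. Attach independently to each prompt a sample $(x_o,z_o)$, a fair bit $y_o$, and a bit $b_o$ with mean $(1+\sin z_o)/2$. Set

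$$\varphi(o,y)=\Big(\frac{\tilde x_o}{\sqrt{8n}},\frac y{\sqrt2}\Big),\qquad S=\{(o,1):y_o=0,\ b_o=1\}.$$

The data are the pairs $(o,y_o)$. They are valid, and their token is independent of $x_o$, so the difficulty comes from the constraint.

By Hoeffding's inequality, with probability $1-o(1)$, the rate of $p_0$ and the rate and loss of the benchmark below are within $2^{-n^2/3}$ of their expectations. In particular $p_0(S)=1/8\pm2^{-n^2/3}$, and $\alpha_0=e^{\varepsilon/20}/8$ is a legal input for the $\varepsilon$ chosen below. The reduction creates the record of a prompt when it is first used. It simulates each oracle call with $O(n^2)$ rejection trials, at negligible total error.

**Step 3: a good benchmark in the planted case.** For a small $\mu>0$, take

$$f(o,y)=y\cdot\big(-\log3+\mu(\rho/2-h)\big)\in\mathcal T(\kappa,D).$$

Then $p_f(o,1)=\frac14+\frac3{16}\mu(\rho/2-h)+O(\mu^2)$. Put $L_0=-\frac12\log\frac14-\frac12\log\frac34$. In expectation,

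$$p_f(S)\le\frac1{16}-\frac3{128}\mu\rho+O(\mu^2),\qquad\mathcal L(p_f)=L_0-\frac{\mu\rho}8+O(\mu^2).$$

Choose $\mu$ to be a small constant times $\rho$. Then $p_f$ is feasible and has loss at most $L_0-c\rho^2$, for a constant $c>0$.

**Step 4: the distinguisher.** Run the learner with $\varepsilon$ a sufficiently small constant times $\rho^2$. Enforce its time bounds, and use uniform token probabilities whenever it fails to supply legal ones. Smooth its output to $q=(1-\varepsilon)\hat q+\varepsilon/2$. On fresh prompts, compute

$$W=-\log q(o,y_o)+\tfrac{16}3\,q(o,1)\,\mathbf 1_S(o,1).$$

In the planted case, if the learner succeeds, the mean of $W$ is at most $L_0+\frac13-c\rho^2+O(\varepsilon)$.

In the null case, the bits $(y_o,b_o)$ of a fresh prompt are uniform and independent of $q(o,\cdot)$. If $q(o,1)=t$, the conditional mean of $W$ is at least

$$-\tfrac12\log t-\tfrac12\log(1-t)+\tfrac43t\ \ge\ L_0+\tfrac13,$$

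since the left side is convex and is minimized at $t=1/4$.

As $W=O(\log(2/\varepsilon))$, averaging over $\mathrm{poly}(n)\,\varepsilon^{-2}$ prompts separates the two cases. These prompts are distinct and unused in training, except with negligible probability. The total time is $\mathrm{poly}(n)\exp(12C_0(A+2)n\kappa^{-k})$. Assumption 17 forces $A+2\ge c'\kappa^k$ for a constant $c'>0$. This gives $A\ge\kappa^{D/4}$ once $D_0$ is large enough. ∎

## E THE PROOF OF CLAIM 1

Let $\Sigma=\{\pm1\}$ and let $p_0$ be uniform. Split the $H$ positions into $n$ blocks of odd length $\Theta(n\log n)$. Set $\varphi(u)=y_te_j$ when the last position $t$ lies in block $j$.

Prompts are uniform in $\{0,1\}^n$. Each prompt has one uniformly random stored response, and the data are the prompts paired with these responses. Draw a hidden $w\in\{\pm1\}^n$. A complete response is valid exactly when it is the stored one or its vector of block majorities equals $w$.

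Under $f=\langle w/\sqrt n,\varphi\rangle$, the tokens are independent, with mean $w_j\tanh(1/\sqrt n)$ in block $j$. By Hoeffding's inequality, $p_f(S)\le1/4$.

Suppose a learner uses $2^{n/2}$ examples and calls. Implement each call with $O(n)$ rejection trials, at total error $o(1)$. Compare this with the execution in which only stored responses are valid. That execution is independent of $w$ and tests $O(n2^{n/2})$ responses. So the two executions agree with probability $1-o(1)$.

The output of the second execution puts expected mass at most $2^{-n}$ on majority vector $w$. It has touched an $o(1)$ fraction of the prompts, so it puts expected mass $o(1)$ on stored responses. If the output never abstains, its hallucination rate is therefore $1-o(1)$ with probability $1-o(1)$. Since $H=\Theta(n^2\log n)$, the claim follows. ∎
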